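\documentclass[journal]{IEEEtran}

\usepackage{mathtools,amssymb,amsthm}
\usepackage[compress]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand\R{\mathbb{R}}
\newcommand\U{\mathbb{U}}
\newcommand\E{\mathbb{E}}
\newcommand\C{\mathcal{C}}

\begin{document}

\title{Sufficient conditions for a threshold strategy to be optimal when
the value function is not quasi-convex}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Threshold strategies in remote estimation are usually obtained by showing
  that the value function is even and quasi-convex, using unimodality of the
  noise. It is shown that, for convex distortion and an infinite discounted
  horizon, the threshold can survive when both properties fail. In every
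  dimension $n\ge2$, for every source gain~$a$, every rotationally invariant
  noise with finite mean, and every menu of power levels, the optimal
  strategy uses peak power exactly outside a ball. In dimension one, the same
  statement holds if and only if $\beta|a|\le1$, where $\beta$ is the
  discount factor. Beyond this bound, Gaussian noise with arbitrarily rare
  outliers can destroy the threshold. The positive results follow from a
  general condition on a folded Markov decision process: in a suitable
  coordinate, the discounted kernel should preserve convexity and should not
  increase slopes. Stochastic monotonicity is not needed.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

A sensor that pays for each transmission is expected to stay silent while the
estimation error is small and to transmit once it is large. Results of this
kind are known for ideal channels~\cite{LM,NBTV,CM17} and for packet-drop
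channels with power control~\cite{Ren,CM20}. They assume that the source noise
is symmetric and unimodal. The vector result of~\cite{NBTV} is for isotropic
Gaussian noise.

Chakravorty and Mahajan~\cite{CM} isolated the common mechanism. An even
Markov decision process (MDP) can be folded onto the half-line. Unimodality
makes the folded kernel stochastically monotone, which makes the value
function quasi-convex, which in turn makes the strategy quasi-convex. They
also argue that unimodality, their condition~(M5), is necessary, on the ground
that the value function need not be quasi-convex without it.

That argument concerns the value function, and it uses a bounded distortion.
It leaves open the following question. \emph{For a convex distortion, such as
the squared error, does the optimal strategy need unimodality, or does only
the value function need it?}

We answer this question for the discounted version of the power allocation
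model of~\cite{CM}, with a source $X_{t+1}=aX_t+W_t$ in $\R^n$ and
rotationally invariant noise. The answer depends on the dimension.
\begin{itemize}
  \item For $n\ge2$, peak power is always used exactly outside a ball,
    however large $|a|$ is.
  \item For $n=1$, this is guaranteed if and only if $\beta|a|\le1$.
  \item In every dimension, the value function and the choice among the
    lower power levels can fail to be monotone in the size of the error.
\end{itemize}
For an on--off sensor, the first two items describe the whole strategy.

Several earlier works are related. Kernels that preserve convexity or
concavity are used in~\cite{SM,Kri} to obtain value functions that are
monotone and convex, or monotone and concave. Our value functions need have
neither property. Scarf's $K$-convexity~\cite{Scarf} is the classical way to
obtain a threshold without quasi-convexity, for one-sided inventory control.
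For the two-sided cash balance problem, Neave~\cite{Neave} showed that a
convex loss does not in general give a simple strategy, and obtained one under
symmetry and unimodality; see also~\cite{CS}. A threshold rule for symmetric
noise is stated in~\cite{EKE} for a different problem, namely a scalar one
with a finite horizon and a hard budget of transmissions. We do not use that
result.

\subsection{Model and problem formulation}\label{sec:model}

The state space is $\R^n$, with Euclidean norm $|\cdot|$. The action space
$\U$ is a compact set of reals with least element $0$ and greatest element
$\bar u$, the \emph{peak action}. Throughout, ``increasing'' and
``decreasing'' are meant in the weak sense. The data are:
\begin{itemize}
  \item a weakly continuous Markov kernel $P$ on $\R^n$;
  \item a continuous distortion $d\ge0$ with $d(0)=0$, $d\not\equiv0$;
  \item continuous increasing functions $q\colon\U\to[0,1]$ and
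    $\lambda\colon\U\to[0,\infty)$ with $q(0)=\lambda(0)=0$ and
    $q(\bar u)>0$;
  \item a discount factor $\beta\in(0,1)$.
\end{itemize}
Write $\bar q=q(\bar u)$ and $\bar\lambda=\lambda(\bar u)$. Action $u$ costs
$\lambda(u)$ and resets the state to $0$ with probability $q(u)$. The
distortion is then charged and the state moves according to $P$. Thus the
per-step cost and the transition kernel are
\begin{align*}
  c(x,u)&=\lambda(u)+(1-q(u))d(x),\\
  p(\cdot\mid x;u)&=q(u)P(0,\cdot)+(1-q(u))P(x,\cdot).
\end{align*}
The expected discounted cost over an infinite horizon is to be minimized.
As in~\cite{CM20}, we assume that always using $\bar u$ has finite cost.
That is,
\begin{equation}\label{eq:D}
  D\coloneqq\sum_{t\ge0}(1-\bar q)^t(\beta P)^t d
\end{equation}
is finite everywhere. When $\bar q=1$, we read $D=d$.

The costs are nonnegative and continuous, $\U$ is compact, and $p$ is weakly
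continuous. Hence, by~\cite[Ch.~9]{BS}, the value function $V$ is the limit of
value iteration started from zero, it satisfies
\begin{equation}\label{eq:DP}
  V(x)=\min_{u\in\U}\Big\{c(x,u)+\beta\int V(y)\,p(dy\mid x;u)\Big\},
\end{equation}
and a measurable choice of minimizers is an optimal strategy. Let $g^*(x)$ be
the largest minimizer.

A function is \emph{radial} if it depends only on $|x|$; for $n=1$ this means
that it is even. We use the same symbol for a radial function and for its
profile on $[0,\infty)$.

\subsection{Main result}

\begin{definition}
  A \emph{scale} is a continuous, strictly increasing function
  $\sigma\colon(0,\infty)\to\R$. Let $\C_\sigma$ be the cone of continuous
  increasing functions $\varphi\colon[0,\infty)\to\R$ that are convex
  functions of $\sigma$ on $(0,\infty)$. The \emph{slope} of
  $\varphi\in\C_\sigma$ is
  \[
    m(\varphi)=\sup_{0<r<s}\frac{\varphi(s)-\varphi(r)}{\sigma(s)-\sigma(r)}.
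  \]
  Let $\C^0_\sigma$ consist of the members of $\C_\sigma$ with finite slope.
\end{definition}

\begin{theorem}\label{thm:main}
  Suppose that the following hold for some scale~$\sigma$.
  \begin{enumerate}
    \item[\textup{(D1)}] The law of $|Y|$, for $Y\sim P(x,\cdot)$, depends
      only on $|x|$. Denote it by $\tilde P(|x|,\cdot)$.
    \item[\textup{(D2)}] $d$ is radial and $d\in\C_\sigma$.
    \item[\textup{(D3)}] $\tilde P\varphi\in\C_\sigma$ for every
      $\varphi\in\C^0_\sigma$.
    \item[\textup{(D4)}] $\beta\,m(\tilde P\varphi)\le m(\varphi)$ for every
      $\varphi\in\C^0_\sigma$.
  \end{enumerate}
  Then $V$ and $g^*$ are radial, and there is a $k\in[0,\infty]$ such that
  \begin{equation}\label{eq:threshold}
    g^*(x)=\bar u\iff|x|\ge k.
  \end{equation}
  Moreover, $V$ is increasing on $[k,\infty)$. In particular, if
  $\U=\{0,\bar u\}$, then $g^*$ is even and quasi-convex.
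\end{theorem}

The proof has three steps. First, we fold the MDP and reduce it to an equation
of optimal stopping type. Next, we run a modified value iteration in which
everything beyond the first zero of the iterate is discarded. Finally, we show
that in the limit nothing positive has been discarded. To do so, we write each
iterate as a difference of two members of $\C^0_\sigma$. Discarding a positive
part of fixed size would lower their slope by a fixed amount at every step,
which is impossible because slopes are nonnegative.
Section~\ref{sec:fold} contains the first step and Section~\ref{sec:shape} the
other two. The dependence on the dimension is established in
Section~\ref{sec:example}.

\section{The folded MDP and a stopping equation}\label{sec:fold}

In this section and the next we assume (D1)--(D4), and we write $\C$ and
$\C^0$ for $\C_\sigma$ and $\C^0_\sigma$.

\subsection{Reduction of the dynamic program}

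By (D1) and (D2), value iteration preserves radial functions. So $V$ and $g^*$
are radial, and $P$ acts on profiles as $\tilde P$. For $n=1$, this is the
folding of~\cite{CM}.

Define $H=d+\beta PV$ and $h=H-H(0)$.

\begin{lemma}\label{lem:bounded}
  The function $H-D$ is bounded.
\end{lemma}
\begin{proof}
  By~\eqref{eq:DP}, $V\ge(1-\bar q)(d+\beta PV)$. Iterating gives
  $V\ge(1-\bar q)D$. Put $C=(\bar\lambda+\bar qD(0))/(1-\beta)$. From the
  identity $\beta P[(1-\bar q)D]=D-d$, the nonnegative function
  $(1-\bar q)D+C$ is a fixed point of the Bellman operator of the constant
  action $\bar u$. It therefore bounds every value iterate, and hence $V$.
  Applying the same identity to the two bounds on $V$ gives
  $D\le H\le D+\beta C$.
\end{proof}

Since $d(0)=0$, equation~\eqref{eq:DP} can be written as
\begin{equation}\label{eq:VH}
  V(x)=H(x)-\max_{u\in\U}\big[q(u)h(x)-\lambda(u)\big].
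\end{equation}
The peak action maximizes $q(u)z-\lambda(u)$ if and only if
\[
  (\bar q-q(u))z\ge\bar\lambda-\lambda(u)\quad\text{for all }u\in\U.
\]
If no $z$ has this property, then Theorem~\ref{thm:main} holds with
$k=\infty$. Otherwise, these $z$ form a half-line $[\theta,\infty)$ with
$\theta\ge0$, and we assume this from now on. Define
\begin{equation}\label{eq:Psi}
  \Psi(\xi)=\frac1{\bar q}\max_{u\in\U}
  \big[(\bar q-q(u))(\xi-\theta)+\bar\lambda-\lambda(u)\big].
\end{equation}
This function is nonnegative, convex, increasing and $1$-Lipschitz, and it
vanishes exactly on $(-\infty,0]$. When $\U=\{0,\bar u\}$, we have
$\theta=\bar\lambda/\bar q$ and $\Psi(\xi)=\xi^+$.

Let $F=\theta-h$. Then
\begin{gather}
  g^*(x)=\bar u\iff F(x)\le0,\label{eq:sign}\\
  V=\text{constant}-(1-\bar q)F-\bar q\,\Psi(F).\label{eq:VF}
\end{gather}
Finally, define the kernel
\[
  K=\bar q\sum_{t\ge0}(1-\bar q)^t(\beta\tilde P)^{t+1},
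\]
whose total mass is $\gamma=\beta\bar q/(1-\beta+\beta\bar q)<1$.

\begin{proposition}\label{prop:reduce}
  For every $\kappa\in\R$, the equation
  \begin{equation}\label{eq:stop}
    F_\kappa=\kappa-D+K\Psi(F_\kappa)
  \end{equation}
  has a unique Borel solution with $F_\kappa+D$ bounded. For
  $\kappa'>\kappa$,
  \begin{equation}\label{eq:kappa}
    \kappa'-\kappa\le F_{\kappa'}-F_\kappa\le
    \frac{\kappa'-\kappa}{1-\gamma}.
  \end{equation}
  Exactly one $\kappa$ satisfies $F_\kappa(0)=\theta$, and for this $\kappa$
  we have $F=F_\kappa$.
\end{proposition}
\begin{proof}
  The map $Z\mapsto\kappa+K\Psi(Z-D)$ is an order-preserving contraction,
  with modulus $\gamma$, on the bounded Borel functions. This gives existence,
  uniqueness and~\eqref{eq:kappa}.

  By Lemma~\ref{lem:bounded}, $Z=F+D$ is bounded, and so is $\Psi(F)$.
  Substituting~\eqref{eq:VF} in $H=d+\beta PV$ and using~\eqref{eq:D} yields
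  \[
    Z=\text{constant}+\beta(1-\bar q)\tilde PZ+\beta\bar q\,\tilde P\Psi(F).
  \]
  Summing the Neumann series shows that $F=F_\kappa$ for some $\kappa$. By
  definition $F(0)=\theta$, and by~\eqref{eq:kappa} no other $\kappa$ gives
  this value.
\end{proof}

\begin{remark}\label{rem:reduce}
  So far we have used only (D1) and the fact that $d$ is radial. Hence
  Proposition~\ref{prop:reduce} also applies to the infinite horizon
  counterexamples below.
\end{remark}

\subsection{Convexity properties of the stopping equation}

\begin{lemma}\label{lem:K}
  We have $D\in\C$. For every $\varphi\in\C^0$, we have $K\varphi\in\C^0$ and
  $m(K\varphi)\le m(\varphi)$.
\end{lemma}
\begin{proof}
  Suppose that a series of nonnegative members of $\C$ converges at every
  point. Its terms are increasing functions, so it converges uniformly on
  bounded sets. Its sum is therefore in $\C$, with slope at most the sum of
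  the slopes.

  Let $d_0=0$. For $i\ge1$, let $d_i$ agree with $d$ on $[0,i]$ and continue
  beyond $i$ as an affine function of $\sigma$, with the left derivative of
  $d$ at $i$ as its slope. Each $d_i-d_{i-1}$ is a nonnegative member of
  $\C^0$, and these functions sum to $d$. Substitute this sum
  in~\eqref{eq:D}. By (D3) and (D4), every term of the resulting series is in
  $\C^0$. Hence $D\in\C$.

  Now let $\varphi\in\C^0$. After adding a constant, we may take
  $\varphi\ge0$. Put $\psi=\beta\tilde P\varphi\in\C^0$. For large $r$, the
  function $\psi$ grows at most linearly in $\sigma$. The function $d$ grows
  at least linearly in $\sigma$, since it is a nonconstant member of $\C$. So
  $\psi\le C(1+d)$ for some $C$, and $K\varphi\le C(1+D)<\infty$. It follows
  that $K\varphi\in\C$ and, by (D4),
  \[
    m(K\varphi)\le\bar q\sum_{t\ge0}(1-\bar q)^tm(\varphi)=m(\varphi).
    \qedhere
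  \]
\end{proof}

\section{Threshold structure of the optimal strategy}\label{sec:shape}

\subsection{Cutting at the first zero}

The next lemma is the key estimate. It says that a difference of two convex
functions can rise after its first zero only if cutting it at that zero saves
slope. The composition with $\Psi$ is handled by the convexity argument
familiar from Kato's inequality.

\begin{lemma}\label{lem:cut}
  Let $A\in\C^0$, $B\in\C$ and $G=A-B$. Suppose that $G>0$ on $[0,k)$ and
  $G(k)=0$, where $0<k<\infty$. Then there are $A',B'\in\C^0$ such that
  \[
    A'-B'=\Psi(G)\,\mathbf 1_{[0,k)}
  \]
  and, for all $k\le r\le s$,
  \begin{equation}\label{eq:cut}
    G(s)-G(r)\le\big[m(A)-m(A')\big]\big(\sigma(s)-\sigma(r)\big).
  \end{equation}
\end{lemma}
\begin{proof}
  Let $\ell\in[0,\infty)$ be the left derivative of $B$ with respect to
  $\sigma$ at $k$. For $r<k$ we have $A(k)-A(r)<B(k)-B(r)$. So the left
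  derivative of $A$ at $k$ is at most $\ell$.

  Let $A^\circ$ and $B'$ agree with $A$ and $B$, respectively, on $[0,k]$.
  For $r\ge k$, set
  \[
    A^\circ(r)=B'(r)=B(k)+\ell\big(\sigma(r)-\sigma(k)\big).
  \]
  Both functions are in $\C^0$, and $A^\circ-B'=G\,\mathbf 1_{[0,k)}$. Define
  \[
    A'=B'+\Psi(A^\circ-B').
  \]
  Since $\Psi$ is convex, increasing and $1$-Lipschitz, the map
  $(\xi,\zeta)\mapsto\zeta+\Psi(\xi-\zeta)$ is convex and is increasing in
  each variable. Hence $A'\in\C$. Beyond $k$ we have $A'=B'$, so
  $m(A')=\ell$.

  Finally, for $k\le r\le s$,
  \begin{align*}
    A(s)-A(r)&\le m(A)\big(\sigma(s)-\sigma(r)\big),\\
    B(s)-B(r)&\ge\ell\big(\sigma(s)-\sigma(r)\big).
  \end{align*}
  Subtracting gives~\eqref{eq:cut}.
\end{proof}

\subsection{Value iteration with cutting}

\begin{proposition}\label{prop:shape}
  For every $\kappa$, there is a $k\in[0,\infty]$ such that $F_\kappa$ is
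  positive on $[0,k)$, and is nonpositive and decreasing on $[k,\infty)$.
\end{proposition}
\begin{proof}
  Let $f=\kappa-D$. By Lemma~\ref{lem:K}, $-f\in\C$. If $f(0)\le0$, then
  $f\le0$, so $F_\kappa=f$ and we take $k=0$.

  Suppose $f(0)>0$. Starting from $v_0=0$, define
  \begin{align*}
    G_j&=f+Kv_j,\\
    k_j&=\inf\{r\ge0:G_j(r)\le0\},\\
    v_{j+1}&=\Psi(G_j)\,\mathbf 1_{[0,k_j)},
  \end{align*}
  where $\inf\emptyset=\infty$. Each of these operations preserves order, and
  $v_1\ge v_0$. So $v_j$, $G_j$ and $k_j$ increase with $j$. Also $k_0>0$,
  and $v_j\le f(0)/(1-\gamma)$ by induction. Let $G$ and $k$ be the limits of
  $G_j$ and $k_j$. Then $G>0$ on $[0,k)$ and, by monotone convergence,
  \[
    G=f+K\big[\Psi(G)\,\mathbf 1_{[0,k)}\big].
  \]
  It suffices to show that $G$ is nonpositive and decreasing on $[k,\infty)$.
  Indeed, the indicator can then be removed, and uniqueness
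  in~\eqref{eq:stop} gives $G=F_\kappa$. We may therefore assume $k<\infty$.

  We construct $A_j,B_j\in\C^0$ with $v_j=A_j-B_j$, starting from
  $A_0=B_0=0$. Given $A_j$ and $B_j$, write
  \[
    G_j=KA_j-(KB_j-f).
  \]
  By Lemma~\ref{lem:K}, $KA_j\in\C^0$ and $KB_j-f\in\C$. In particular, $G_j$
  is continuous, so $G_j(k_j)=0$. Lemma~\ref{lem:cut} now supplies $A_{j+1}$
  and $B_{j+1}$. Put
  \[
    \epsilon_j=\big[m(A_j)-m(A_{j+1})\big]^+.
  \]
  Since $m(KA_j)\le m(A_j)$, inequality~\eqref{eq:cut} gives
  \begin{equation}\label{eq:key}
    G_j(s)-G_j(r)\le\epsilon_j\big(\sigma(s)-\sigma(k_0)\big)
  \end{equation}
  whenever $k_j\le r\le s$.

  The numbers $m(A_j)$ are finite and nonnegative. They cannot decrease by a
  fixed positive amount at every step from some point on. Hence
  $\epsilon_j\to0$ along a subsequence. Fix $s\ge k$ and pass to the limit
  in~\eqref{eq:key} along this subsequence. The choice $r=k_j$ gives
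  $G(s)\le0$. A fixed $r\in[k,s]$ gives $G(s)\le G(r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  By Proposition~\ref{prop:reduce}, $F=F_\kappa$ for some $\kappa$.
  Proposition~\ref{prop:shape} and~\eqref{eq:sign}
  give~\eqref{eq:threshold}. Since $F$ is decreasing on $[k,\infty)$,
  equation~\eqref{eq:VF} shows that $V$ is increasing there.
\end{proof}

\section{Remark on the scale $\sigma(r)=r$}

For $\sigma(r)=r$, the members of $\C^0_\sigma$ are the functions
\[
  \varphi(r)=\varphi(0)+\int_{[0,\infty)}(r-y)^+\,\nu(dy),
\]
where $\nu$ is a finite measure, whose total mass is $m(\varphi)$. Thus (D3)
and (D4) hold if and only if, for every $y\ge0$, the integrated tail
\[
  r\longmapsto\int_y^\infty\tilde P\big(r,(z,\infty)\big)\,dz
\]
is finite, increasing, convex and $(1/\beta)$-Lipschitz. This is a
second-order counterpart of condition (C3) of~\cite{CM}, which asks that the
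tail itself be increasing in $r$.

\section{An example: Power allocation without unimodality}\label{sec:example}

A sensor observes the source
\[
  X_{t+1}=aOX_t+W_t
\]
in $\R^n$, where $a\in\R$, $O$ is an orthogonal matrix, and the $W_t$ are
independent copies of a random vector $W$. A packet sent with power $u$ costs
$\lambda(u)$ and arrives with probability $q(u)$. Arrivals are acknowledged.
As in~\cite{CM}, the estimator is fixed: $\hat X_t=X_t$ when a packet arrives,
and $\hat X_t=aO\hat X_{t-1}$ otherwise.\footnote{We do not claim that this
estimator is jointly optimal with the sensor's strategy. For multimodal noise
it need not be~\cite{MH}.} The error $X_t-aO\hat X_{t-1}$ is then the state of
the MDP of Section~\ref{sec:model}, with
\[
  P\varphi(x)=\E\,\varphi(aOx+W).
\]
We keep the assumptions of that section and add the following.
\begin{enumerate}
  \item[(N)] The law of $W$ is invariant under orthogonal maps, and
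    $\E|W|<\infty$.
\end{enumerate}
The law of $|W|$ is otherwise arbitrary. It may have atoms, gaps, or any
number of modes.

We use the scales
\[
  \sigma_1(r)=r,\quad\sigma_2(r)=\log r,\quad
  \sigma_n(r)=-r^{2-n}\ \ (n\ge3).
\]

\begin{claim}\label{clm:scales}
  Under \textup{(N)}, condition \textup{(D1)} holds. Moreover:
  \begin{enumerate}
    \item in every dimension, \textup{(D3)} holds in the scale $\sigma_1$,
      with $m(\tilde P\varphi)\le|a|\,m(\varphi)$;
    \item for $n\ge2$ and $a\ne0$, \textup{(D3)} holds in the scale
      $\sigma_n$, with $m(\tilde P\varphi)\le|a|^{2-n}\,m(\varphi)$;
    \item a continuous radial function is in $\C_{\sigma_1}$ if it is convex,
      and in $\C_{\sigma_n}$ if it is subharmonic.
  \end{enumerate}
\end{claim}
See Appendix~\ref{app:scales} for the proof.

\begin{theorem}\label{thm:re}
  Fix $n$, $a$ and $\beta$.
  \begin{enumerate}
    \item Suppose that $n\ge2$, or that $n=1$ and $\beta|a|\le1$. Then the
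      conclusions of Theorem~\ref{thm:main} hold for every noise satisfying
      \textup{(N)}, every convex radial $d$, and every $(\U,q,\lambda)$.
    \item Suppose that $n\ge2$, $a\ne0$ and $\beta|a|^{2-n}\le1$. Then the
      same is true for every subharmonic radial $d$.
    \item Suppose that $n=1$ and $\beta|a|>1$. Let $d$ be any even convex
      distortion that vanishes only at $0$, and let $\U=\{0,1\}$ and $q(1)=1$.
      For every sufficiently small $\varepsilon>0$, there are positive $M$,
      $\tau$ and $\lambda(1)$, and states $0<x<y$, with the following
      property. When $W$ has law
      \[
        (1-2\varepsilon)\mathcal N(0,\tau^2)
        +\varepsilon\mathcal N(M,\tau^2)+\varepsilon\mathcal N(-M,\tau^2),
      \]
      transmitting is the only optimal action at $x$, and staying silent is
      the only optimal action at $y$.
  \end{enumerate}
\end{theorem}
\begin{proof}
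  Part 2) follows from Theorem~\ref{thm:main} and Claim~\ref{clm:scales} in
  the scale $\sigma_n$. For part 1), use the scale $\sigma_1$ if
  $\beta|a|\le1$. In the remaining case $n\ge2$ and $|a|>1$, so
  $\beta|a|^{2-n}<1$. Convex functions are subharmonic, so part 2) applies.
  Part 3) is proved in Appendix~\ref{app:sharp}.
\end{proof}

\begin{remark}
  The two scales explain the role of the dimension. The slope in $\sigma_1$
  is a Lipschitz constant, and a stable source does not increase it. The slope
  in $\sigma_n$ is proportional to the total mass of the Laplacian, and for
  $n\ge2$ an unstable source does not increase it. On the line the two scales
  coincide, so the second option is not available.
\end{remark}

\begin{remark}
  Part 2) covers nonconvex distortions such as $|x|^p$ with $0<p<1$ and
  $\log(1+|x|^2)$. Part 1) covers integer-valued sources, by extending $d$
  from $\mathbb Z$ to $\R$ by linear interpolation.
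\end{remark}

\subsection{Some comments on the conditions}

Part 3) of Theorem~\ref{thm:re} shows that the right side of (D4) cannot be
multiplied by any constant greater than one. The examples below show three
further limits of the result.

\subsubsection{The value function and the lower power levels need not be
monotone}
Let $n$ be arbitrary, $a=3$, $O=I$, $\beta\le1/3$ and $d(x)=|x|^2$. Let
$W=M\Theta$, where $\Theta$ is uniform on the unit sphere and $1<M<2$. Then
part 1) of Theorem~\ref{thm:re} applies. Consider two menus:
\begin{itemize}
  \item $\U=\{0,1\}$, with $q(1)=\lambda(1)=1$;
  \item $\U=\{0,1,2\}$, with $q(u)=u/2$, $\lambda(1)=\eta/2$ and
    $\lambda(2)=(1+\eta)/2$, where $0<\eta<1$.
\end{itemize}
For both, $\bar q=1$, $\theta=1$ and $\Psi(\xi)\ge\xi^+/2$.

Take $\kappa=1$ in~\eqref{eq:stop}. If $|x|\ge1$, then $|3x+W|\ge1$. So every
iterate of~\eqref{eq:stop} started from $1-|x|^2$ equals $1-|x|^2$ on
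$\{|x|\ge1\}$, and $\Psi(F_1)$ vanishes there. If $|x|\le(M-1)/3$, then again
$|3x+W|\ge1$, so $F_1(x)=1-|x|^2$. In particular $F_1(0)=\theta$. Hence
$F=F_1$, and
\[
  h(x)=|x|^2\quad\text{for }|x|\le(M-1)/3.
\]
On the other hand, $F\ge1-d$ everywhere, so for every $y$,
\begin{equation}\label{eq:dip}
  h(y)\le|y|^2-\tfrac\beta2\,\E\big(1-|3y+M\Theta|^2\big)^+.
\end{equation}
At $M=1$, the expectation is at least $3|y|\,\E|\Theta_1|-9|y|^2$, where
$\Theta_1$ is the first coordinate of $\Theta$. Fix a small $y\ne0$ that makes
the right side of~\eqref{eq:dip} negative at $M=1$. Then choose $M>1$ so close
to $1$ that it stays negative and $(M-1)/3<|y|$.

Now $h(y)<0$, so~\eqref{eq:VH} gives $g^*(y)=0$ and $V(\pm y)<V(0)$. With the
first menu, therefore, $g^*$ is quasi-convex and $V$ is not. With the second
menu, take $|x|=(M-1)/3$ and $\eta<|x|^2$. Then $\eta<h(x)<1$, so $g^*(x)=1$,
although $|x|<|y|$. Thus the conclusion about the peak action does not extend
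to the other actions.

\subsubsection{Quasi-convexity of the distortion is not enough}
Let $n=1$, $a=1$, $\U=\{0,1\}$, $q(1)=1$ and $d(x)=\min(x^2,1)$. Let $W=\pm4$
with equal probabilities. Take $\kappa=1-\eta$ with $0<\eta<\beta/4$, and set
$\lambda(1)=F_\kappa(0)>0$, so that $F=F_\kappa$. The set $2+4\mathbb Z$ is
invariant under $P$, and $d=1$ on it. Hence $F(2)=-\eta<0$. But
$F(4)\ge-\eta+\beta\kappa/2>0$. So the sensor transmits at $2$ and is silent
at $4$. This confirms the view of~\cite{CM} that unimodality cannot be dropped
for general quasi-convex distortions.\footnote{The example given for this
purpose in the arXiv text of~\cite[Sec.~VI-A]{CM} omits the stage cost
$d(\pm1)=1$ from $V_1(\pm1)$. In the notation used there, the corrected value
is $2-p+pk$, which exceeds $V_1(0)=2p$.}

\subsubsection{The horizon cannot be taken finite}
Consider two undiscounted stages with $n=1$, $a=1$, $\U=\{0,1\}$, $q(1)=1$,
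$\lambda(1)=43$, and the convex distortion $d(x)=\max(|x|,13|x|-360)$. Let
$W=0$ with probability $1/2$ and $W=\pm60$ with probability $1/4$ each. The
value function at the second stage is $\min(d,43)$. At the first stage,
transmitting costs $64.5$ in total. Staying silent costs $65$ at $x=29$ and
$63.25$ at $x=30$. So the sensor transmits at $29$ and is silent at $30$. The
inequalities are strict, so the example persists for $\beta$ close to~$1$.
Consequently, Theorem~\ref{thm:main} cannot be proved by carrying the
threshold property through ordinary backward induction.

\section{Conclusion}

For discounted remote estimation with convex distortion, unimodality of the
noise plays two roles that can be separated. It makes the value function and
the lower power levels monotone, and without it both can fail to be so. It is
not needed for the threshold at which peak power is reached, except in
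dimension one with $\beta|a|>1$.

Outside that exceptional range, the best on--off strategy is described by one
radius, even when the noise has outliers or several modes. Inside it,
restricting attention to thresholds needs an additional assumption on the
noise, and closeness to a Gaussian law in total variation is not sufficient.

We have not treated the average cost criterion, channels with memory, or
dynamics that are not a multiple of an orthogonal matrix.

\appendices

\section{Proof of Claim~\ref{clm:scales}}\label{app:scales}

By (N), the law of $|aOx+W|$ depends only on $|x|$, which is (D1). A member of
$\C^0_\sigma$, in any of our scales, grows at most linearly in $r$. So
$\tilde P\varphi$ is finite and continuous, by dominated convergence.

We use three classical facts about a continuous radial function on $\R^n$ and
about spherical means; for the last two, see~\cite{AG}.
\begin{itemize}
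  \item The function is convex if and only if its profile is increasing and
    convex.
  \item For $n\ge2$, it is subharmonic if and only if its profile is an
    increasing convex function of $\sigma_n$.
  \item For $n\ge3$, the mean of $|\cdot|^{2-n}$ over any sphere centered at
    $z\ne0$ is at most $|z|^{2-n}$.
\end{itemize}
The first two facts give part 3).

\emph{Part 1).} If $\varphi\in\C^0_{\sigma_1}$, then $\varphi(|\cdot|)$ is
convex and $m(\varphi)$-Lipschitz. So $x\mapsto\E\varphi(|aOx+W|)$ is radial,
convex and $|a|m(\varphi)$-Lipschitz.

\emph{Part 2).} Let $\varphi\in\C^0_{\sigma_n}$ and $\psi=\tilde P\varphi$.
The sub-mean-value inequality is preserved by the maps $x\mapsto aOx+w$ and by
averaging over $w$. Hence $\psi(|\cdot|)$ is subharmonic, and
$\psi\in\C_{\sigma_n}$. It remains to bound $m(\psi)$.

Let $n=2$. Then $\varphi(r)\le\varphi(1)+m(\varphi)\log^+r$, and
\[
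  \log^+|aOx+W|\le\log^+|ax|+\log(1+|W|).
\]
So $\psi(r)\le C+m(\varphi)\log r$ for $r\ge1$ and some constant $C$. Since
$\psi$ is convex in $\log r$, this forces $m(\psi)\le m(\varphi)$.

Let $n\ge3$. Then $\sigma_n(\infty)=0$, so $\varphi$ has a finite limit $L$ at
infinity, and
\[
  L-\varphi(r)\le m(\varphi)\,r^{2-n}.
\]
Since $a\ne0$, the function $\psi$ also tends to $L$. Given $|W|$, the vector
$W$ is uniform on a sphere. So for $|x|=r>0$, the third fact gives
\begin{align*}
  L-\psi(r)&\le m(\varphi)\,\E|aOx+W|^{2-n}\\
  &\le m(\varphi)\,|a|^{2-n}r^{2-n}.
\end{align*}
By convexity in $\sigma_n$, for $0<r<s$,
\[
  \frac{\psi(s)-\psi(r)}{\sigma_n(s)-\sigma_n(r)}
  \le\frac{L-\psi(r)}{r^{2-n}}\le|a|^{2-n}m(\varphi).
\]
This completes the proof.

\section{Proof of part 3) of Theorem~\ref{thm:re}}\label{app:sharp}

When $\beta|a|>1$ and the noise is usually zero, $F$ has a cusp at the origin.
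We place a rare jump so that it copies this cusp to the would-be threshold.
We then smooth the noise.

The folded kernel depends only on $|a|$, so take $O=1$ and $a>1/\beta$. Here
$D=d$, $K=\beta\tilde P$ and $\Psi(\xi)=\xi^+$, and $d$ is strictly increasing
on $[0,\infty)$. Put
\begin{gather*}
  \kappa=d(1),\qquad C=\frac{\kappa}{1-\beta},\qquad
  b=\beta(1-2\varepsilon),\\
  \rho=\frac{1+a}2,\qquad z_0=1-\frac\rho a\in(0,1).
\end{gather*}
Let $\varepsilon>0$ be small enough that
\begin{equation}\label{eq:small}
  ab>1,\quad\frac{2\varepsilon C}{1-\beta}\le d(\rho)-\kappa,\quad
  C-\frac\kappa{1-b}<d(z_0).
\end{equation}
Define $y>1$ and $M$ by
\begin{equation}\label{eq:y}
  d(y)=\kappa+\frac{\beta\varepsilon\kappa}{1-b},\qquad M=ay.
\end{equation}
To begin with, let $W=0$ with probability $1-2\varepsilon$ and $W=\pm M$ with
probability $\varepsilon$ each. Write $G=F_\kappa$ and $v=G^+$, regarded as
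even functions on $\R$. Then $0\le v\le C$, and
\begin{multline}\label{eq:three}
  G(z)=\kappa-d(z)+b\,v(az)\\
  +\beta\varepsilon\big[v(az+M)+v(az-M)\big].
\end{multline}

\emph{Step 1: $v(z)=0$ for $|z|\ge\rho$.}
Let $s=\sup_{|z|\ge1}v(z)$. For $|z|\ge1$, equation~\eqref{eq:three} gives
\[
  G(z)\le\kappa-d(z)+\beta s+2\varepsilon C.
\]
Since $d(z)\ge\kappa$ there, we get $s\le\beta s+2\varepsilon C$. Therefore
$G(z)\le\kappa-d(z)+2\varepsilon C/(1-\beta)$ for $|z|\ge1$.
By~\eqref{eq:small}, this is nonpositive for $|z|\ge\rho$.

\emph{Step 2: the cusp at the origin.}
For $0\le z\le z_0$, we have $M-az\ge\rho$. By Step 1,
equation~\eqref{eq:three} at $z$ and at $y-z$ reduces to
\begin{align}
  G(z)&=\kappa-d(z)+b\,v(az),\label{eq:near0}\\
  G(y-z)&=\kappa-d(y-z)+\beta\varepsilon\,v(az).\label{eq:neary}
\end{align}
The right side of~\eqref{eq:near0} is positive, so $v=G$ on $[0,z_0]$. Taking
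$z=0$ gives $v(0)=\kappa/(1-b)$ and then, by~\eqref{eq:y}, $G(y)=0$.

Let $\delta(z)=v(0)-v(z)$. By~\eqref{eq:near0}, $v(z_0)\le C-d(z_0)$. So
$\delta(z_0)>0$, by~\eqref{eq:small}. Also by~\eqref{eq:near0},
\[
  \delta(z)=d(z)+b\,\delta(az)\quad\text{for }0\le z\le z_0.
\]
Thus, with $z_j=z_0a^{-j}$, we have $\delta(z_j)\ge b^j\delta(z_0)$ for all
$j\ge0$.

\emph{Step 3: the copied cusp.}
Let $L$ be the left derivative of $d$ at $y$. By~\eqref{eq:neary} and
$G(y)=0$, for $j\ge1$,
\begin{align*}
  G(y-z_j)&=d(y)-d(y-z_j)-\beta\varepsilon\,\delta(z_{j-1})\\
  &\le Lz_0a^{-j}-\beta\varepsilon\,b^{j-1}\delta(z_0).
\end{align*}
Since $ab>1$, this is negative for large $j$. Fix such a $j$ and put
$x=y-z_j\in(0,y)$. By~\eqref{eq:kappa}, for some $\kappa'$ slightly greater
than $\kappa$,
\begin{equation}\label{eq:strict}
  F_{\kappa'}(x)<0<F_{\kappa'}(y).
\end{equation}

\emph{Step 4: smoothing.}
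Add an independent $\mathcal N(0,\tau^2)$ variable to $W$. Let $P^\tau$ be the
new kernel, and let $F^\tau$ be the corresponding solution of~\eqref{eq:stop}
with constant $\kappa'$. By the contraction property,
\[
  \|F^\tau-F_{\kappa'}\|_\infty\le\frac\beta{1-\beta}
  \big\|(P^\tau-P)F_{\kappa'}^+\big\|_\infty.
\]
The function $F_{\kappa'}^+$ is continuous, because the contraction preserves
continuity. It has compact support, because $F_{\kappa'}+d$ is bounded. It is
therefore uniformly continuous, and the right side tends to zero with $\tau$.
So $F^\tau$ satisfies~\eqref{eq:strict} for small $\tau>0$.

Finally, set $\lambda(1)=F^\tau(0)\ge\kappa'>0$. By
Proposition~\ref{prop:reduce} and Remark~\ref{rem:reduce}, $F^\tau$ is the
function $F=\lambda(1)-h$ of the resulting MDP. Hence
$h(x)>\lambda(1)>h(y)$, and the assertion follows from~\eqref{eq:VH}.

\end{document}
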